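# The Randomized Complexity of Nonconvex Minimax Optimization over the Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of Jacobian–vector products needed to find an $\epsilon$-stationary point of the maximum, or the entropy-regularized maximum, of $n$ smooth nonconvex losses. Standard methods need $\tilde O(\epsilon^{-3})$ products without regularization and $\tilde O(\sqrt\kappa\,\epsilon^{-2})$ with it, where $\kappa$ is the condition number. Both rates are optimal for Euclidean dual variables. For the simplex we give a randomized algorithm with complexities $\tilde O(\epsilon^{-12/5})$ and $\tilde O(\kappa^{1/5}\epsilon^{-2})$, polylogarithmic in $n$ and independent of the primal dimension. We also prove that every randomized algorithm needs $\Omega(\epsilon^{-50/21})$ products without regularization. The optimal exponent therefore lies between $2.38$ and $2.40$.

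## 1 Introduction

We consider
$$\min_{x\in\mathbb R^d}\max_{y\in\mathcal S_n}\ f(x,y)\triangleq\sum_{i=1}^n y_i\ell_i(x)-\mu\,\mathrm{KL}(y\|\mathbf 1/n),\tag{1}$$
where $\mathcal S_n$ is the probability simplex and $\mu\ge0$. The losses $\ell_i$ are $L$-smooth, and their gradients differ by at most $G$. The primal function $\Phi(x)=\max_yf(x,y)$ is the worst loss when $\mu=0$. When $\mu>0$, the problem is nonconvex-strongly-concave (NC-SC) in the $\ell_1$ norm, with condition number $\kappa=G^2/(L\mu)$.

Zhang et al. [1] showed that Euclidean NC-SC problems have complexity $\tilde\Theta(\sqrt\kappa L\Delta\epsilon^{-2})$, where $\Delta$ is the initial gap. This is the number of proximal steps multiplied by the cost of one convex subproblem. One of their motivating applications is robust learning over several domains, whose dual variable lies in a simplex, as in (1).

For (1), smoothing methods give the same product, which becomes $\tilde O(\epsilon^{-3})$ when $\mu=0$ [2, 3, 4]. The subproblem is essentially a matrix game, whose complexity is now known to be $\tilde\Theta(\epsilon^{-2/3})$ even for randomized methods [5, 6, 7]. Solving each subproblem optimally thus gives $\tilde O(\epsilon^{-8/3})$. The only lower bound we know for (1) is the $\Omega(\epsilon^{-2})$ bound for minimization [8].

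*Must the cost of a subproblem be paid again at every step? If not, how much of it is unavoidable?*

| Setting | Our lower bound | Our upper bound | Previous upper bound |
|---|---|---|---|
| $\mu=0$ | $\Omega(\epsilon^{-50/21})$ | $\tilde O(\epsilon^{-12/5})$ | $\tilde O(\epsilon^{-3})$ [4]; $\tilde O(\epsilon^{-8/3})$ using [5] |
| $\mu>0$ | $\tilde\Omega(\kappa^{4/21}\epsilon^{-2})$ at $\epsilon^2=\tilde\Theta(L\mu)$ | $\tilde O(\kappa^{1/5}\epsilon^{-2})$ | $\tilde O(\sqrt\kappa\,\epsilon^{-2})$ [4] |

*Table 1: Complexity of finding an $\epsilon$-stationary point of (1).*

### 1.1 Contributions

- **A lower bound for all randomized algorithms (Theorem 1).** A chain of linear constraints can be discovered in advance by randomly sketching the Jacobian. We prevent this by planting the chain among decoys. Correlations between neighboring constraints are cancelled by sparse combinations of other constraints, which a small sketch cannot detect.
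- **A faster algorithm (Corollary 1).** We maintain an unbiased estimate of a sketched Jacobian along the trajectory. It is too noisy to serve as a preconditioner. However, the noise affects the *optimal value* of a local problem almost entirely through a known quadratic form, which can be subtracted. For fixed $\mu>0$, this also removes every power of $\kappa$ from the leading $\epsilon^{-2}$ term.

The two exponents do not match: they differ by $2/105$. Our results concern queries only, and the algorithm's offline search is not computationally efficient.

### 1.2 Related Work

**Lower bounds for minimax problems.** The Euclidean NC-SC bound is due to [1, 9], and its finite-sum version was sharpened in [10]. The $\Omega(\epsilon^{-3})$ nonconvex-concave bounds [11, 12] concern Euclidean dual geometry and do not apply to (1). We borrow difference constraints from [1], inner chains from [9], and hidden directions with a retraction from [8]. Our hiding argument combines soft covering [13] with the usual Gaussian conditioning for matrix queries [14].

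**Matrix games.** The closest algorithm is that of Karmarkar, O'Carroll and Sidford [5]. From it we take the idea of learning large singular directions and charging their number to the dyadic movement of the weights. We use this inside an accelerated level method [15].

**Sketching and estimation.** We also use sketches of convex programs [16], lazy derivative updates [17], multilevel estimation [18] and randomly shifted rounding [19]. Our bias correction is inspired by Kong and Valiant [20], who estimate a regression residual from too few samples to estimate the regression vector.

## 2 Preliminaries

**Notations.** $J(x)\in\mathbb R^{n\times d}$ is the Jacobian of $\ell$, and $\|\cdot\|$ is the Euclidean or operator norm. For $w>0$, let $\|a\|_w^2=\sum_ia_i^2/w_i$. Let $\mathrm{hel}(y,y')=\|\sqrt y-\sqrt{y'}\|$, so that $\mathrm{KL}\ge\mathrm{hel}^2$. A set $\mathcal T$ has *radius* $\sup_{t\in\mathcal T}\|t\|$ and *width* $\mathbb E\sup_{t\in\mathcal T}|\langle g,t\rangle|$, where $g\sim N(0,I)$. The symbols $\lesssim$ and $\tilde O$ hide polylogarithmic factors in $n$, $G/\epsilon$, $L\Delta/\epsilon^2$ and $2+L\mu/\epsilon^2$. Other symbols are local to Section 3 or 4 and the corresponding appendix.

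**Assumption 1 (Main Settings).** Each $\nabla\ell_i$ is $L$-Lipschitz, $\|\nabla\ell_i(x)-\nabla\ell_j(x)\|\le G$ for all $i,j,x$, and $\Phi(0)-\inf\Phi\le\Delta$. Also $n\ge2$ and $\epsilon\le\min\{G,\sqrt{L\Delta}\}$.

The function $\Phi$ is $L$-weakly convex, so we use the standard Moreau criterion.

**Definition 1 (Convergence Criterion).** A point $x$ is $\epsilon$-stationary if $2L\|\hat x-x\|\le\epsilon$, where $\hat x=\arg\min_z\{\Phi(z)+L\|z-x\|^2\}$.

In that case $\hat x$ has a subgradient of norm at most $\epsilon$. For $\mu>0$, a further $\tilde O(1+\sqrt\kappa)$ accelerated gradient steps on this proximal problem give a point with $\|\nabla\Phi\|\le2\epsilon$, the criterion of [1].

## 3 Lower Bounds for Minimax Problems over the Simplex

### 3.1 Framework and Setup

**Oracle class.** A query $(x,y,v)\in\mathbb R^d\times\mathbb R^n\times\mathbb R^d$ returns
$$\ell(x),\qquad J(x)^\top y,\qquad J(x)v.$$
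The first two items form the first-order oracle of $f$. The third is a limit of difference quotients of the first. These are the operations of automatic differentiation, also counted in [2].

**Algorithm class and complexity measure.** We allow arbitrary adaptive randomized algorithms. The complexity is the smallest query budget with which an algorithm finds an $\epsilon$-stationary point, with probability at least $2/3$, on every instance satisfying Assumption 1.

### 3.2 The Hard Instance

Fix integers $T,m$ and large constants $\Lambda,C_1$. Put
$$K=m^{7/4},\qquad p=\lceil5Km\rceil,\qquad r=128p.$$
Let $D$ be a large fixed power of $Tm$, and $N$ a large fixed power of $D$. A *standard vector* has law $N(0,I_D/D)$. All random choices below are independent.

**Codebook.** Draw $Nr$ standard vectors $M_i$ and divide them into $N$ blocks of size $r$. A *noise vector from block $b$* is $\xi=r^{-1/2}\sum_{i\in b}\gamma_iM_i$ with fresh $\gamma_i\sim N(0,1)$. Denote its covariance given $M$ by $\Sigma_b$.

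Set $S_0=m^{-4}$ and, until $S_l=1$, set
$$\omega_l^2=\min\{S_{l-1}/m,\ m^{-9/4},\ 1-S_{l-1}\},\qquad S_l=S_{l-1}+\omega_l^2.$$
There are $O(m^{9/4})$ terms, so $\sum_l\omega_l=O(m^{9/8})$. A *codeword* is $\sqrt{S_0}\,g+\sum_l\omega_lM_{i_l}$, where $g$ is standard and the indices $i_l$ are uniform.

**Hidden chains.** For each stage $t\in[T]$, draw standard vectors $w_t,v_{t,0},\dots,v_{t,m}$ and codewords $v'_{t,1},\dots,v'_{t,m-1}$. Set $v'_{t,0}=v'_{t,m}=0$. Let $\varrho_0=\varrho_m=1$ and $\varrho_j=\sqrt m$ otherwise. Choose a uniform block $b^*$. Suppressing $t$, the *planted row of level $j\in[m]$* is
$$e_j=\Lambda m\big[\varrho_{j-1}(v'_{j-1}+v_{j-1})+\varrho_j(v'_j-v_j)\big]+K\xi_j,\tag{2}$$
where $\xi_j$ is noise from block $b^*$.

The matrix $E_t$ has $N$ rows for each pair of a block and a level. In the group $(b^*,j)$, one uniformly chosen row is $e_j$. Every other row of a group $(b,j)$ is a *decoy*. It is given by (2) with noise from block $b$ and with fresh standard vectors in place of the nonzero $v$'s and $v'$'s. Let $Z_t$ be a matrix of the same shape with standard rows.

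**The losses.** The variables are a clock $c\in\mathbb R$ and $x\in\mathbb R^D$. Fix bounded smooth functions with bounded derivatives as follows.

- $\theta,q,\psi$ are nonnegative and nondecreasing.
- $\theta=0$ on $(-\infty,1]$ and $\theta=1$ on $[2,\infty)$.
- $q=0$ on $(-\infty,\frac12]$, $q'\ge5$ on $[1,2]$, and $\psi'=12$ on $[-3,3]$.
- $\beta\ge0$ equals $1$ on $[-1,1]$ and is supported in $[-2,2]$.
- $\phi\ge0$ is supported in $[-1,1]$ and $\sum_{t\in\mathbb Z}\phi(\cdot-t)=1$.
- $\sigma$ is odd, nondecreasing, and the identity on $[-1,1]$.

Let $R$ be a large multiple of $\sqrt T$. Let $\pi$ be a 1-Lipschitz map into the ball of radius $2R$ that is the identity on the ball of radius $R$ and has second derivative $O(1/R)$. Write $s_t,a_t,b_t$ for the inner products of $\pi(x)$ with $w_t,v_{t,0},v_{t,m}$. Put $\theta_t=\theta(s_t)$, with $\theta_t=1$ for $t\le0$ and $\theta_t=0$ for $t>T$. Define
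$$\begin{aligned}g(c,x)={}&\tfrac12\|x\|^2+C_1\int_0^c\Big(\tfrac12-\sum_{t\in\mathbb Z}\theta_t\phi(c'-t)\Big)dc'\\&-\sum_{t=1}^T\Big(q(s_t)+\theta_{t+1}\psi(s_t)+\beta(c-t)\theta_{t-1}\big[\psi(a_t)+\theta(b_t)\psi(s_t)\big]\Big).\end{aligned}$$
Each loss is $g$ plus one of the *row functions*
$$\pm\Lambda m^{21/8}\langle M_i,x\rangle,\qquad \pm\beta\Big(\frac{c-t}K\Big)K^2\sigma\Big(\frac{\langle e,x\rangle}{K^2}\Big)\quad(e\text{ a row of }E_t+Z_t).$$
We take $\mu=0$, so $\Phi=g+S$, where $S\ge0$ is the largest row function. Assume that $m^{21/8}$ exceeds a large multiple of $\log(2T)$.

**Lemma 1 (Properties of the instance).** *With probability at least $0.99$, Assumption 1 holds with $L=O(1)$, $G=O(m^{21/8})$ and $\Delta=O(T)$, and every subgradient of $\Phi$ at a point with $s_T\le1$ has norm greater than $1$.*

The next lemma says that a stage cannot be crossed quickly. An *access* consists of two right products and then one left product with $E_t+Z_t$.

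**Lemma 2 (Hardness of one stage).** *A player who knows the codebook makes at most $p$ accesses, receives $v_{t,0}$, and makes at most $m-1$ more. The player then names $Tm$ points of norm at most $2R$. The probability that one of them has inner product greater than $1$ with $v_{t,m}$ is at most $0.01$.*

**Theorem 1 (Lower bound).** *There is a constant $C$ with the following property. Suppose that $L\Delta/\epsilon^2\ge C$, $G/\epsilon\ge C\log(L\Delta/\epsilon^2)$, and $0\le\mu\le\epsilon^2/(CL\log(L\Delta G/\epsilon^3))$. Then, for some $n,d$ polynomial in $L\Delta/\epsilon^2$ and $G/\epsilon$, every randomized algorithm needs*
$$\Omega\Big(\frac{L\Delta}{\epsilon^2}\Big(\frac G\epsilon\Big)^{8/21}\Big)$$
*queries.*

The proofs are in Appendix B. The largest admissible $\mu$ gives the second row of Table 1.

## 4 Faster Algorithms for Minimax Problems over the Simplex

Rescale so that $L=\frac12$ and $\epsilon=1$. Put $\eta=1/25$. Inside the algorithm, replace $\mu$ by $\max\{\mu,\eta/(4\log n)\}$; the symbol $\Phi$ still denotes the original primal function. Set
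$$m=\lceil G^{2/5}\mu^{-1/3}\rceil,\qquad\delta^2=m^2\mu,\qquad\alpha=\frac1{4m}.$$
Each outer step will cost $\tilde O(m)$ queries on average. The method has three components.

**Prox-linear step in the primal.** At $x$, write $J=J(x)$. Raise each $\ell_i(x)$ to at least $\max_j\ell_j(x)-G-\mu\log(1+4n\mu/\eta)$. Let $y^0$ be the softmax of the resulting values at temperature $\mu$. The dual of the prox-linear subproblem and its cuts are
$$F(y)=\tfrac12\|J^\top y\|^2+\mu\,\mathrm{KL}(y\|y^0),\qquad F_q(y)=F(y)-\tfrac12\|J^\top(y-q)\|^2.$$
Each $F_q$ is convex and is known after two queries.

**Accelerated level method in the dual.** We add the cuts gradually to a penalty function $\Omega$, so that its minimizer moves slowly. The operation Round raises each coordinate to the next point of a randomly shifted grid of inverse-polynomial width, and then normalizes.

> **Algorithm 1.** Set $x_0=0$. For $t=0,1,\dots$:
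>
> 1. At $x_t$, set $z=\bar y=y^0$, $\Omega=\delta^2\mathrm{KL}(\cdot\|y^0)$ and $\mathcal Q=\{0\}$.
> 2. Call Increment$(\frac12\|J^\top\cdot\|^2)$ until this term has coefficient $1$ in $\Omega$, truncating the last increment.
> 3. While $F(\bar y)>2\eta$:
>    - set $q=(1-\alpha)\bar y+\alpha z$ and add $q$ to $\mathcal Q$;
>    - while $F_q(z)>5\eta/4$, call Increment$((F_q-\eta)_+)$;
>    - set $\bar y\leftarrow(1-\alpha)\bar y+\alpha z$.
> 4. Output $x_t$ and stop.
>
> **Increment$(\phi)$.** Set
> $$\Omega\leftarrow\Omega+\frac m{\phi(z)}\phi,\qquad z\leftarrow\mathrm{Round}\big(\arg\min_{\mathcal S_n}\Omega\big),\tag{$\star$}$$
> and add $z$ to $\mathcal Q$. If some convex combination $\sum_{q\in\mathcal Q}\lambda_qF_q$ exceeds $\eta$ on all of $\mathcal S_n$, set $u=-\sum_q\lambda_qJ^\top q$ and $x_{t+1}=x_t+u/\max\{1,\|u\|\}$, and pass to the next $t$.

**Multilevel sketches for the subproblems.** To solve $(\star)$, we keep a large sketch of an old Jacobian and smaller sketches of its more recent changes. A change over $2^j$ steps is sketched with $m2^j$ columns. Each scale therefore costs $O(m)$ queries per step.

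### 4.1 Convergence Analysis

The first two theorems concern the *ideal run*, in which $(\star)$ is computed exactly. We write $z^\circ$ for a minimizer before rounding.

**Theorem 2 (Outer loop).** *Algorithm 1 moves at most $50\Delta$ times, and its output is $1$-stationary.*

**Theorem 3 (Inner loop).** *Each outer step makes $\tilde O(m)$ increments. In each of them, the previous $z$ is within $2m$ of optimal for the new $\Omega$. The coordinatewise maximum of the minimizers $z^\circ$ of one outer step has $\ell_1$ norm $\tilde O(1)$.*

**Theorem 4 (Complexity of solving subproblems).** *With probability at least $2/3$, the entire ideal run can be reproduced using $\tilde O(m(\Delta+G^{4/5}))$ queries.*

The proofs are in Appendix C. Undoing the scaling gives the total complexity.

**Corollary 1.** *Under Assumption 1, let $\bar\mu=\max\{\mu,\epsilon^2/L\}$. An $\epsilon$-stationary point can be found with probability at least $2/3$ using*
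$$\tilde O\left(\Big[\frac{L\Delta}{\epsilon^2}+\Big(\frac G\epsilon\Big)^{4/5}\Big]\Big[1+\Big(\frac{G^2}{L\bar\mu}\Big)^{1/5}\Big(\frac{\epsilon^2}{L\bar\mu}\Big)^{2/15}\Big]\right)$$
*queries.*

**Remark 1 (Tightness).** For $\mu=0$ and small $\epsilon$, the optimal cost per outer step lies between $(G/\epsilon)^{8/21}$ and $(G/\epsilon)^{8/20}$, up to logarithms. An isolated subproblem costs $(G/\epsilon)^{2/3}$. For fixed $\mu>0$, our bound is $\tilde O(L\Delta\epsilon^{-2})$ plus a term of order $\epsilon^{-26/15}$. Its leading term is optimal up to logarithms by [8].

## 5 Conclusion

Over the simplex, most of the cost of the convex subproblems can be shared between outer steps, but a polynomial overhead over smooth minimization remains. It is open to determine the exponent within $[50/21,12/5]$, and to attain such a rate with efficient offline computation.

## A Useful Lemmas

A *Gaussian sketch* with $p$ columns has independent $N(0,1/p)$ entries. The matrix deviation inequality [21, Theorem 9.1.1] states that
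$$\mathbb E\sup_{t\in\mathcal T}\big|\|\Pi^\top t\|-\|t\|\big|\le C\,\mathrm{width}(\mathcal T)/\sqrt p.\tag{3}$$
By Markov's inequality, such a bound holds up to $\lesssim$ with any prescribed inverse-polylogarithmic failure probability. The next lemma is meant in this sense.

**Lemma 3.** *Let $\mathcal T,\mathcal U$ have radii $\lesssim a,b$ and widths $\lesssim a\sqrt m,b\sqrt k$, where $m\lesssim\min\{k,p\}$. Then*
$$\sup_{t\in\mathcal T,u\in\mathcal U}|\langle(\Pi\Pi^\top-I)t,u\rangle|\lesssim ab\sqrt{k/p}.$$

*Proof.* If $k\le p$, apply (3) to $\mathcal T/a\pm\mathcal U/b$ and polarize. If $k>p$, apply (3) to each set and use Cauchy–Schwarz. ∎

**Lemma 4 (Adaptive soft covering).** *An observer knows independent standard vectors $M_1,\dots,M_{N'}\in\mathbb R^D$. It adaptively measures $\omega g+h$ along orthonormal directions forming a matrix $X$, where $h\sim N(0,\Sigma)$ is independent of $g$ given $M$. Suppose that always*
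$$\frac{\omega^2}D\operatorname{tr}(X^\top\Sigma X)^{-1}\le A.$$
*Both $\Sigma$ and the strategy may depend on $M$. Compare the transcript when $g$ is a fresh standard vector with the transcript when $g$ is a uniformly chosen $M_i$. Their total variation distance, averaged over $M$, is at most $CD(N')^{-c}$, where $C,c>0$ depend only on $A$.*

*Proof.* Rescale $g$ and the $M_i$ to have identity covariance. In the first experiment the posterior of $g$ is $N(\bar g,V)$, where $V\preceq I$, $\log\det V^{-1}\le A$ and $\operatorname{tr}(I-V)\le A$. Its density $\mathcal L$ relative to the prior satisfies
$$\log\mathcal L(g)\le A/2+\tfrac12\|\bar g\|^2+\langle\bar g,g-\bar g\rangle.$$
The posterior mean is a martingale with increments $a_i\gamma_i$, where $a_i$ is predictable, $\gamma_i\sim N(0,1)$ and $\sum_i\|a_i\|^2=\operatorname{tr}(I-V)\le A$. The inequality $\mathbb E\cosh\|v+a\gamma\|\le e^{\|a\|^2/2}\cosh\|v\|$, applied at every scale, shows that $\|\bar g\|$ is sub-Gaussian. Given the transcript, the last term above is Gaussian with variance at most $\|\bar g\|^2$. Hence $\mathbb P(\mathcal L(g)>H)\le CH^{-c}$.

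The second transcript has density $\frac1{N'}\sum_i\mathcal L(M_i)$ relative to the first. The distance is therefore at most
$$\mathbb P(\mathcal L(g)>H)+\sup_{\mathcal L}\Big|\frac1{N'}\sum_i\min\{\mathcal L(M_i),H\}-\mathbb E_{g\sim N(0,I)}\min\{\mathcal L(g),H\}\Big|.$$
Superlevel sets of $\mathcal L$ are defined by quadratic inequalities, a class of VC dimension $O(D^2)$. By the VC bound [21, Theorem 8.3.23], the supremum has expectation $O(HD/\sqrt{N'})$. Take $H=(N')^{1/4}$. ∎

## B Proof of the Lower Bound

### B.1 Proof of Lemma 1

Call the vectors $w_t$ and $v_{t,j}$ *special*. Since $r$ exceeds a large multiple of $\log N$, the following hold with probability at least $0.99$.

- Special vectors have squared norm $1\pm D^{-1/3}$, and inner product at most $D^{-1/3}$ in modulus with every other standard vector drawn.
- Standard vectors and codewords have norm at most $2$. (A codeword with distinct indices is marginally standard.)
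- Noise vectors have norm at most $6$.
- In every stage, the partial sums of the coefficient vectors $\gamma$ of $\xi_1,\dots,\xi_m$ have norm at most $2\sqrt{mr}$.

Write $o(1)$ for errors bounded by $\mathrm{poly}(T,m)D^{-1/3}$.

All rows of $E_t+Z_t$ have norm $O(K)$. So the row functions are $O(1)$-smooth and $O(m^{21/8})$-Lipschitz. As a function of $(c,s,a,b)$, $g-\frac12\|x\|^2$ has gradient $O(\sqrt T)$, and its Hessian has $O(1)$ bounded entries per row. Thus $g$ is $O(1)$-smooth. Also $\Phi\ge g\ge-O(T)$ and $\Phi(0)\le0$.

Suppose that $s_T\le1$ and that a subgradient $\zeta$ has norm at most $1$. Then $\zeta=\nabla g+h$, where $h$ is an average of gradients of active row functions. These functions have value $S\ge0$, so $\langle h_x,x\rangle\ge0$. We test $\zeta$ in several directions.

*Radial directions.* Testing with $x$ gives $\|x\|=O(\sqrt T)<R$, so $\pi$ is locally the identity. Let $x'$ be the component of $x$ orthogonal to all $w_t$. Every row has inner product $o(1)$ with $x-x'$. At most four terms $\beta(c-t)$ are nonzero, so testing with $x'$ gives
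$$\|x'\|^2+\langle h_x,x\rangle\le O(\|x'\|)+o(1).$$
Thus $\|x'\|=O(1)$ and $|\langle e,x\rangle|=O(K)$ for all rows $e$. Every $\sigma$ is then in its linear range, so $S=\langle h_x,x\rangle=O(1)$ and $|h_c|=O(1)$. For large $m$, these constants do not depend on $\Lambda$ or $C_1$.

*The directions $w_t$.* Every term of $g-\frac12\|x\|^2$ is nonincreasing in $s_t$. Therefore
$$s_t+2\ge q'(s_t)+\big[\theta_{t+1}+\beta(c-t)\theta_{t-1}\theta(b_t)\big]\psi'(s_t).\tag{4}$$
This gives $s_t\ge-2$ and $s_t\notin[1,2]$, so $\theta_t\in\{0,1\}$. If $\theta_t=0$, the bracket in (4) is less than $1$, and hence $\theta_{t+1}=0$.

*The clock.* Let $c\in[t-1,t]$. If $\theta_{t-1}=\theta_t$, then $|\zeta_c|\ge C_1/2-O(1)>1$. So $\theta_{t-1}=1$ and $\theta_t=0$. Since $\theta_T=0$, we have $t\in[T]$.

*The chain of stage $t$.* Put $z_j=\varrho_j\langle v_j,x\rangle$, so that $z_0=a_t$ and $z_m=b_t$. Sum the first $j$ planted rows of $E_t+Z_t$. The sum has inner product at most $mS$ in modulus with $x$, and it consists of three parts:

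- the vector $\Lambda m(v_0-\varrho_jv_j)$;
- a combination of codebook vectors whose coefficients have $\ell_1$ norm $O(\Lambda m^{5/2}m^{9/8}+K\sqrt{mr})=O(\Lambda m^{29/8})$;
- a combination of other standard vectors with coefficient sum $O(m+\Lambda\sqrt m)$.

The second part contributes $O(mS)$, because $|\langle M_i,x\rangle|\le S/(\Lambda m^{21/8})$. The third contributes $O(m)$. Hence $|z_0-z_j|=O(1/\Lambda)\le\frac12$ for all $j$.

Now test with $k=\sum_jv_j/\varrho_j$. Every row has inner product $o(1)$ with $k$. Writing $\nu=\sum_j\varrho_j^{-2}\in[2,3]$, we obtain
$$\nu(b_t+1)\ge\langle x,k\rangle\ge\psi'(a_t)-2.$$
So $b_t\ge-2$. If $b_t<2$, then $|a_t|\le3$ and the display gives $9\ge10$. Thus $\theta(b_t)=1$, which contradicts (4). ∎

### B.2 Proof of Lemma 2

Call a quantity *negligible* if it is at most $\mathrm{poly}(D)N^{-c}$ for a constant $c>0$.

*Step 1: noisy answers.* We may assume that the left queries are orthonormal, and likewise the right queries. On the span of the earlier queries from the opposite side, a new answer is determined by earlier answers. On the orthogonal complement, $Z_t$ contributes fresh Gaussian noise. So the player can simulate the game from exact products $E_tv$ and noisy products $E_t^\top y+g$, where $\|y\|=1$ and $g$ is a fresh standard vector. We give it these products instead.

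*Step 2: censoring.* Assign the number $0$ to all accesses made before $v_0$ is revealed, and number the rest $1,\dots,m-1$. The *censored game* differs in two ways.

- At an access numbered $a$, the planted rows of levels above $a$ are omitted from the left product.
- The game is aborted before answering if $\Sigma_{b^*}\succeq I/(4D)$ fails on the span of the right queries numbered $0$.

A left query *hits* a level if its coordinate on that planted row exceeds $N^{-1/4}$ in modulus. Omitting rows that are not hit shifts the mean of the Gaussian answer by at most $N^{-1/4}\sum_j\|e_j\|$. Up to negligible probability, the two games can thus be coupled until an abort or a hit on an omitted row.

*Step 3: replacing codewords.* Fix $a$. Stop the censored game when the last left query numbered $a$ has been chosen. Until then, planted rows of levels $j\ge\max\{a,1\}$ have been seen only through right products. For these $j$, we replace the terms $\omega_lM_{i_l}$ of $v'_j$ by fresh Gaussian terms, one at a time and in increasing order of $l$.

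Both $e_j$ and $e_{j+1}$ contain $\Lambda m^{3/2}v'_j+\frac K2(\xi_j+\xi_{j+1})$. Given $M$ and $b^*$, their remaining parts are independent of this vector. Condition on these parts and on the later terms of $v_j'$. We are then in the setting of Lemma 4 with
$$\Sigma=\frac{S_{l-1}}DI+\frac{K^2}{2\Lambda^2m^3}\Sigma_{b^*}.$$
The abort rule and eigenvalue interlacing give
$$\frac{\omega_l^2}D\operatorname{tr}(X^\top\Sigma X)^{-1}\le\omega_l^2\Big(\frac{16\Lambda^2pm^3}{K^2}+\frac{2m}{S_{l-1}}\Big)=O(1),$$
since $pm^3/K^2=O(m^{9/4})$. All replacements together therefore have negligible effect.

*Step 4: symmetry.* After the replacement, $v_j'+v_j$ and $v_j'-v_j$ are independent Gaussians. Given $M$ and $b^*$, the planted rows above level $a$ are now distributed as decoys, independently of all other rows and revealed vectors. Stop censoring these levels. This changes the game negligibly until one of them is hit. Their positions are now independent of the player's view, so a query hits a given one with probability at most $N^{-1/2}$. Thus hits on omitted rows have negligible probability.

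For $a=0$, the block $b^*$ is also independent of the view and of $M$. Fix an orthonormal $D\times2p$ frame. Except with probability $2e^{-p}$, a block, viewed as a matrix, has norm at most $3$ and smallest singular value at least $\frac34\sqrt{r/D}$ on this frame. Apply Hoeffding's inequality over the $N$ blocks, and a union bound over a $1/D$-net of frames, which has size $e^{O(pD\log D)}$. With overwhelming probability, every subspace of dimension at most $2p$ triggers the abort rule for at most a fraction $2e^{-p}+N^{-1/4}$ of the blocks. So the abort probability is below $0.005$.

*Step 5.* Level $m$ is always censored. The censored game therefore sees $v_m$ only through at most $2(p+m)$ linear measurements. Each named point $x$ satisfies $\mathbb E\langle v_m,x\rangle^2\le4R^2(2p+2m+1)/D$. Markov's inequality and a union bound finish the proof. ∎

### B.3 Proof of Theorem 1

Consider $Q=\lfloor Tm/4\rfloor$ queries, counting the output as the last one. Let $U_t$ be the first time that $s_{t'}>\frac12$ for some $t'\ge t$, with $U_0=0$. Let $B_t$ be the first time that $b_t>1$.

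Before time $\min\{U_t,\max\{U_{t-1},B_t\}\}$, the answers are unchanged if all terms involving $w_t,\dots,w_T$ are deleted. The queries of that modified run are independent of these vectors. By Chebyshev's inequality, except with probability $O(QT^2R^2/D)$,
$$U_t\le Q\ \Longrightarrow\ U_t>\max\{U_{t-1},B_t\}\qquad\text{for every }t.$$

A query accesses $E_t+Z_t$ only if $|c-t|<2K$. It therefore accesses at most $5K$ stages, and at most $T/4$ stages are accessed more than $p$ times.

Call any other stage *fast* if $B_t\le Q$ and $B_t<U_{t-1}+m$. The player of Lemma 2 can draw the other stages and all the vectors $w_t$ itself. It can then simulate the algorithm until time $B_t$, requesting $v_{t,0}$ at time $U_{t-1}$. So each stage is fast with probability at most $0.01$, and with probability at least $0.96$ at most $T/4$ stages are fast.

On these events, $U_T\le Q$ would force $U_T\ge Tm/2>Q$. With probability above $0.9$, Lemma 1 therefore holds and the output has $s_T\le\frac12$. In that case no point within distance $\frac14$ of the output has a subgradient of norm at most $1$. Averaging gives a fixed valid instance on which this happens with probability above $1/3$.

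Let $C_2\ge2$ bound the smoothness in Lemma 1, and rescale the losses to
$$\frac{C_2\epsilon^2}L\,\ell\Big(\frac{L\,\cdot}{C_2\epsilon}\Big).$$
The output is then not $\epsilon$-stationary. We may take $T\asymp L\Delta/\epsilon^2$ and $m\asymp(G/\epsilon)^{8/21}$, which proves the case $\mu=0$.

Regularization changes $\Phi$ by a function with values in $[-\mu\log n,0]$. It therefore moves proximal points by at most $\sqrt{\mu\log n/L}\le\epsilon/(2L)$. Apply the case $\mu=0$ with accuracy $2\epsilon$. ∎

## C Proof of the Upper Bound

### C.1 Outer Loop: Proof of Theorem 2

Let $h(u)=\max_y\{\langle y,Ju\rangle-\mu\mathrm{KL}(y\|y^0)\}$. This function is convex and $h(0)=0$. For $\|u\|\le1$, increasing $\mu$ and raising the small losses each change the linearized objective by a function of range at most $\eta/4$. Hence
$$|\Phi(x+u)-\Phi(x)-h(u)|\le\tfrac14\|u\|^2+\eta/2\qquad(\|u\|\le1).\tag{5}$$

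When the algorithm moves, convexity of the squared norm gives
$$h(u)+\tfrac12\|u\|^2\le-\min_y\sum_q\lambda_qF_q(y)<-\eta.$$
If $\|u\|>1$, this implies $h(u/\|u\|)\le-\frac12$. In both cases (5) shows that $\Phi$ decreases by at least $\eta/2=1/50$.

When the algorithm stops, weak duality gives $h(u)+\frac12\|u\|^2\ge-2\eta$ for all $u$. Thus $h(u)\ge2h(u/2)\ge-4\eta-\frac14\|u\|^2$. By (5), the function $u\mapsto\Phi(x+u)-\Phi(x)+\frac12\|u\|^2$ is at least $-5\eta$ on the unit ball. It is $\frac12$-strongly convex and vanishes at $0$. If its minimizer $\hat u$ had norm above $1$, its value at $\hat u/\|\hat u\|$ would be at most $-\frac14<-5\eta$. ∎

### C.2 Inner Loop: Proof of Theorem 3

At every iterate, smoothness and the gap bound give $\|\nabla\ell_i\|\le G+\sqrt\Delta$. The numbers $|\log y_i^0|$ and all multipliers are polynomially bounded. All functions below are therefore Hölder continuous on $\mathcal S_n$ with polynomial constants. We choose the grid fine enough that the total rounding error fits in the slack of the following estimates.

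Let $\tau\le1$ be the coefficient of the quadratic term in $\Omega$. Optimality gives
$$\Omega(y)-\min\Omega\ge\tfrac\tau2\|J^\top(y-z^\circ)\|^2+\delta^2\mathrm{hel}^2(y,z^\circ).\tag{6}$$

*Size of the minimum.* If the algorithm does not move, the minimax theorem provides $y$ with $F_q(y)\le\eta$ for all $q\in\mathcal Q$. The hinge terms vanish at $y$, and the cut $q=0$ gives $\mu\mathrm{KL}(y\|y^0)\le\eta$. By (6) and $z\in\mathcal Q$,
$$\min\Omega\le\tau F_{z^\circ}(y)+\delta^2\mathrm{KL}(y\|y^0)\le3\eta m^2.\tag{7}$$
An increment raises $\Omega(z)$ by at most $m$ and does not lower $\min\Omega$. This proves the warm-start bound.

*Number of rounds.* Suppose a round of line 3 changes $(\bar y,z)$ to $(\bar y',z')$. Since $\bar y'-q=\alpha(z'-z)$,
$$F(\bar y')\le(1-\alpha)F(\bar y)+\tfrac54\alpha\eta+\tfrac{\alpha^2}2\|J^\top(z'-z)\|^2.$$
By (6) and (7), the last terms sum to at most $4\eta m^2\alpha^2=\eta/4$. So there are $\tilde O(m)$ rounds.

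*Number of increments.* Adding a multiple of $\phi$ cannot increase $\phi(z^\circ)$. Unless it halves $\phi(z^\circ)$, an untruncated increment raises $\min\Omega$ by at least $m/4$. By (7), this happens $O(m)$ times in total. Each $\phi$ is halved $\tilde O(1)$ times, because $\phi(z)\ge\eta/4$ at every untruncated increment.

*The coordinatewise maximum.* Let $\omega_i$ be the successive minimum values. They increase and are at most $3m^2$. For $i<j$, (6) gives
$$\Big\|\sqrt{z_j^\circ}-\sqrt{z_i^\circ}\Big\|^2\le(\omega_j-\omega_i)/\delta^2.$$
Every index is reached from $0$ using at most one dyadic interval of each length. For each length, the squared increments sum to at most $3m^2/\delta^2=3/\mu\lesssim1$. Summing over the $\tilde O(1)$ lengths gives $\|\max_j\sqrt{z_j^\circ}\|\lesssim1$. ∎

### C.3 The Sketch and the Search Lemma

Let $K\asymp G^{4/5}$ be a power of two, and put $s=mK$ and $k=m^2\delta^2/K$. Since $m^3\mu\ge G^{6/5}$ and $\mu\gtrsim1$,
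$$G^2\lesssim s\delta^2,\qquad K\lesssim\delta^2,\qquad K^2/\delta^2\lesssim k,\qquad sm\lesssim k^2,\qquad m\lesssim k.\tag{8}$$

Let $\bar J_t$ have rows $\nabla\ell_i(x_t)-\nabla\ell_1(x_t)$. These rows have norm at most $G$ and move by at most $1$ per step. On vectors with zero sum, $\bar J_t^\top$ agrees with $J(x_t)^\top$.

A *multilevel sketch* consists of independent Gaussian sketches $\Pi\in\mathbb R^{d\times s}$ and $\Pi_{j,0},\Pi_{j,1},\Pi_{j,2}\in\mathbb R^{s\times p_j}$, where $p_j=m2^j$ and $1\le2^j<K$. At step $t$, put $A_j=\bar J_{2^j\lfloor t/2^j\rfloor}\Pi$ and
$$S=A_{\log_2K},\qquad E_j=A_j-A_{j+1},\qquad E=\sum_jE_j=\bar J_t\Pi-S.$$
We store $S$ and all $E_j\Pi_{j,i}$. The former changes every $K$ steps and the latter every $2^j$ steps, so the total cost is $\tilde O(m(\Delta+K))$. The ideal run is independent of the sketch. With high probability, the rows of $S$ therefore always have norm $\lesssim G$, and those of $E_j$ and $E_j\Pi_{j,0}$ have norm $\lesssim2^j$.

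**Deflation.** For each $j$, keep an orthonormal list $V_j$, emptied at each outer step, together with $E_jV_j$. Let $Q_j=I-V_jV_j^\top$. Given weights $w$, put $W=\operatorname{diag}(w)$ and run the power method on $W^{1/2}E_jQ_j$ from a fresh random start. While it finds a unit $v\perp V_j$ with $\|W^{1/2}E_jv\|^2\ge4^j/m$, append $v$ to $V_j$. Each attempt costs $\tilde O(1)$ queries. On exit, with high probability,
$$\|W^{1/2}E_jQ_j\|\le2^{j+1}/\sqrt m.\tag{9}$$

**Lemma 5 (Search without queries).** *Fix an outer step and the following data: positive $w\in\mathcal S_n$; numbers $0<\rho\le24m/\delta^2$ and $\theta\ge\delta\sqrt\rho$; a matrix $B$ with $\tilde O(m)$ columns; and a closed set $\mathcal C$ of pairs $(a,b)$ with $\|b\|_1\le\rho$, membership in which depends on $a$ only through $B^\top a$. Suppose that these data and the earlier deflation weights are independent of the sketch. Suppose also that some pair in $\mathcal C$ satisfies*
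$$a\ge-\Lambda w,\qquad\|a\|_w^2\le\Lambda\rho,\qquad\|\bar J_t^\top(a+b)\|^2\le\Lambda\theta^2\tag{10}$$
*with $\Lambda=1$. Then, after deflation at $w$ and with no further queries, one can find with probability at least $1/2$ a pair in $\mathcal C$ satisfying (10) with a fixed $\Lambda=\tilde O(1)$.*

*Proof.* Divide all Jacobians by $\theta$. We use $O(\log 2K)$ probabilistic estimates, so we may assume that they all hold.

*Step 1: sizes.* Let $\mathcal Z=\{a+b:\|a\|_w^2\le\rho,\ \|b\|_1\le\rho\}$, and note that $\rho\lesssim1/m$. Suppose a matrix $X$ had rows of norm $\lesssim H$ before the division. Then $X^\top\mathcal Z$ has width $\lesssim H/\delta$, and the part coming from $b$ has width and radius $\lesssim H\sqrt\rho/\delta$. With (9), the set $\mathcal T_j=Q_jE_j^\top\mathcal Z$ has radius $\lesssim r_j$ and width $\lesssim r_j\sqrt m$, where
$$r_j=\frac{2^j}{\delta\sqrt m},\qquad\frac{r_j^2}{p_j}\le\frac1k.\tag{11}$$
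Let $\tilde E$ be the concatenation of the stored matrices $E_j\Pi_{j,0}$. By (3) and (8), for all $z\in\mathcal Z$,
$$\big|\|(S+E)^\top z\|-\|\bar J_t^\top z\|\big|\lesssim1,\qquad\|E^\top z\|\lesssim\|\tilde E^\top z\|+1.\tag{12}$$
By homogeneity, these bounds extend to polylogarithmic multiples of $\mathcal Z$.

*Step 2: a known value function.* Put $M=[S,\tilde E]$ and
$$\Xi(e)=\min_{(a,b)\in\mathcal C}\Big\{\tfrac12\|M^\top(a+b)+e\|^2+\frac{\|a\|_w^2}{2\rho}+\|(a/w)_-\|_\infty\Big\}.$$
The function $\sqrt{2\Xi}$ is 1-Lipschitz. For $\zeta\in\mathcal Z$, let $e_\zeta=(E^\top\zeta,-\tilde E^\top\zeta)$. If $\zeta$ is the sum of the promised pair, then $\Xi(e_\zeta)\lesssim1$.

Conversely, suppose $\Xi(e_\zeta)\lesssim1$ and a pair $(a,b)$ has objective value $\lesssim1$ there. Then $z=a+b$ has $\|\tilde E^\top(z-\zeta)\|\lesssim1$ and $\|S^\top z+E^\top\zeta\|\lesssim1$. By (12), the pair satisfies (10). It therefore suffices to find a good $\zeta$ and to evaluate $E^\top\zeta$. That evaluation uses $O(1)$ queries, which we charge to the deflation. The search for $\zeta$ uses none.

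*Step 3: $\Xi$ is nearly quadratic.* Let $P=(I+\rho M^\top WM)^{-1}$, and let $\mathcal L$ be the column space of $PM^\top WB$. For $\nu\perp\mathcal L$, the substitution $a\mapsto a-\rho WMP\nu$ preserves $\mathcal C$. Make this substitution and replace $e$ by $e+\nu$. The first two terms of the objective change by exactly
$$\langle e+M^\top b,P\nu\rangle+\tfrac12\langle\nu,P\nu\rangle,$$
and the third changes by at most $\rho\|MP\nu\|_\infty$. Therefore
$$\big|\Xi(e+\nu)-\Xi(e)-\langle e,P\nu\rangle-\tfrac12\langle\nu,P\nu\rangle\big|\le2\rho\|MP\nu\|_\infty.\tag{13}$$

*Step 4: the estimator.* For $i=1,2$, the stored data determine
$$\hat E_i=\sum_jE_j\big(I-Q_j+Q_j\Pi_{j,i}\Pi_{j,i}^\top\big).$$
Its error on $\zeta$, padded with zeros, is
$$n_i=(\hat E_i-E)^\top\zeta=\sum_j(\Pi_{j,i}\Pi_{j,i}^\top-I)Q_jE_j^\top\zeta.$$
Put $\bar n=(n_1+n_2)/2$. Both $e_\zeta+\bar n$ and $n_1-n_2$ are known for every $\zeta$. We choose $\zeta\in\mathcal Z$ minimizing
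$$\hat\Xi(\zeta)=\Xi(e_\zeta+\bar n)-\tfrac18\langle n_1-n_2,P(n_1-n_2)\rangle.$$
Note that $P$, $\mathcal L$ and the sets $\mathcal T_j$ are independent of the matrices $\Pi_{j,1}$ and $\Pi_{j,2}$.

*Step 5: linear error.* Let
$$\mathcal K=\{Pe_\zeta:\zeta\in\mathcal Z\}+\{PM^\top c:\|c\|_1\le2\rho\}.$$
By (8), its width is $\lesssim K/\delta+G\sqrt\rho/\delta\lesssim\sqrt k$. Let $\mathcal U$ be the intersection of $\mathcal K+\mathcal L$ with the unit ball. Projecting onto $\mathcal L$ and $\mathcal L^\perp$ shows that $\mathcal U$ has width $\lesssim\sqrt k$. Lemma 3 and (11) give
$$\sup_{\zeta\in\mathcal Z,\,u\in\mathcal U}\langle\bar n,u\rangle\lesssim\sum_jr_j\sqrt{k/p_j}\lesssim1.$$
The support function of $\mathcal U$ is the infimal convolution of those of the ball and of $\mathcal K+\mathcal L$. So, for every $\zeta$, we can write $\bar n=v+\nu$ with
$$\|v\|\lesssim1,\qquad\nu\perp\mathcal L,\qquad|\langle e_\zeta,P\nu\rangle|+2\rho\|MP\nu\|_\infty\lesssim1.$$
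Applying (13) at $e_\zeta+v$ and using $P\preceq I$ yields
$$\big|\hat\Xi(\zeta)-\Xi(e_\zeta+v)-\tfrac12\langle n_1,Pn_2\rangle\big|\lesssim1.\tag{14}$$

*Step 6: quadratic error.* We have $\|\Pi_{j,2}\|\lesssim\sqrt{s/p_j}$. By (3), the set $\Pi_{j,2}^\top\mathcal T_j$ has radius $\lesssim r_j$. Its expected width is at most that of $\mathcal T_j$, since $\Pi_{j,2}g\sim N(0,\|g\|^2I/p_j)$ for fixed $g$. Hence $\{Pn_2:\zeta\in\mathcal Z\}$ has radius $\lesssim\sqrt{s/k}$ and width $\lesssim\sqrt{sm/k}$. Condition on this set and apply Lemma 3 to the matrices $\Pi_{j,1}$:
$$\sup_\zeta|\langle n_1,Pn_2\rangle|\lesssim\sum_jr_j\sqrt{s/k}\sqrt{m/p_j}\lesssim\frac{\sqrt{sm}}k\lesssim1.$$

By (14) and the Lipschitz property, each of $\hat\Xi(\zeta)$ and $\Xi(e_\zeta)$ is at most twice the other plus $\tilde O(1)$, uniformly in $\zeta$. So the chosen $\zeta$ has $\Xi(e_\zeta)\lesssim1$. ∎

### C.4 Subproblems: Proof of Theorem 4

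*One descent step.* Let $w\in\mathcal S_n$ be positive, with gap $\Gamma=\Omega(w)-\min\Omega\le2m$. Put
$$H(z)=\sum_i\Big[(w_i+z_i)\log\Big(1+\frac{z_i}{w_i}\Big)-z_i\Big]\le\|z\|_w^2.$$
After $O(1)$ queries we can write
$$\Omega(w+z)-\Omega(w)=\tfrac\tau2\|J^\top z\|^2+\varphi(B^\top z,H(z)).$$
The columns of $B$ are $\mathbf 1$, $\log(w/y^0)$, $JJ^\top w$ and the cut vectors $JJ^\top q$. The known function $\varphi$ is convex and nondecreasing in its last argument. It vanishes at $0$ and is infinite unless $\mathbf 1^\top z=0$.

Let $z^*=z^\circ-w$ and $h=\mathrm{hel}(z^\circ,w)$. Suppose we have guessed $\gamma\in[\Gamma/2,\Gamma]$ and $\rho\in[3h^2,6h^2]$. Put $\theta^2=12\gamma/\tau$ and
$$\mathcal C=\big\{(a,b):b\ge0,\ \|b\|_1\le\rho,\ \varphi(B^\top(a+b),H(b)+\rho/24)\le-\gamma/2\big\}.$$
By (6), $\rho$ and $\theta$ meet the conditions of Lemma 5.

To verify the promise, split $z^*/2=a+b$, where $b$ carries the coordinates with $z_i^*>3w_i$. Then
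$$\|b\|_1\le\tfrac32h^2,\qquad\|a\|_w^2\le\tfrac94h^2,\qquad a\ge-w,\qquad\|J^\top(a+b)\|\le\theta.$$
The difference $\frac12H(z^*)-H(z^*/2)$ is the Jensen–Shannon divergence of $z^\circ$ and $w$, which is at least $h^2/4$. So $H(b)+\rho/24\le\frac12H(z^*)$, and convexity of $\varphi$ gives $(a,b)\in\mathcal C$.

Now let $(a,b)$ be the pair returned by Lemma 5. Put $z=a+b$ and $\lambda=1/(48\Lambda)$. Then $w+\lambda z>0$, and
$$H(\lambda z)\le\tfrac12H(2\lambda b)+\tfrac12H(2\lambda a)\le\lambda H(b)+2\lambda^2\Lambda\rho=\lambda\big(H(b)+\rho/24\big).$$
Consequently,
$$\Omega(w+\lambda z)-\Omega(w)\le6\lambda^2\Lambda\gamma-\lambda\gamma/2=-\tfrac38\lambda\gamma.$$

While $\Gamma$ is at least inverse polynomial, so is $h$, and only $\tilde O(1)$ dyadic guesses are needed. We try them all, evaluate $\Omega$ at the positive feasible candidates, and keep the best point, including $w$. With probability at least $1/2$, the gap shrinks by a factor $1-\lambda/8$.

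*Independence.* Maintain $\tilde O(1)$ independent multilevel sketches. In every subproblem, start at the previous $z$ and use the $i$-th sketch for the $i$-th descent step.

First apply this procedure to the subproblems of the ideal run. All inputs to the $i$-th sketch then depend only on the ideal run and on earlier sketches, together with their random starts. Thus Lemma 5 applies conditionally. With high probability, every subproblem is solved to a prescribed inverse-polynomial gap. By (6), it is also solved to a prescribed inverse-polynomial $\ell_1$ error $\varepsilon_1$.

Let $\varepsilon_0$ be the grid width. With a fresh shift, the approximate and exact minimizers round differently with probability at most $2n\varepsilon_1/\varepsilon_0$. Take $\varepsilon_1$ small enough for a union bound over all subproblems. By induction, the actual run then equals the ideal run with probability at least $2/3$. We stop the algorithm if it exceeds its budget.

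*Cost of deflation.* Fix a sketch and an outer step. There are $\tilde O(m)$ deflation weights $w$. By (6), each satisfies $\mathrm{hel}^2(w,z^\circ)\le2m/\delta^2\lesssim1/m$. Coordinatewise,
$$w\le2z^\circ+2(\sqrt w-\sqrt{z^\circ})^2.$$
By Theorem 3, the coordinatewise maximum $\bar w$ of these weights has $\|\bar w\|_1\lesssim1$. Bessel's inequality gives
$$|V_j|\,\frac{4^j}m\le\sum_i\bar w_i\sum_{v\in V_j}(E_jv)_i^2\lesssim4^j.$$
So each list receives $\tilde O(m)$ vectors per outer step.

Cuts, descent steps and deflation therefore cost $\tilde O(m)$ queries per outer step. Adding the cost of maintaining the sketches gives $\tilde O(m(\Delta+K))$, as claimed. ∎
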